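# Generalized open-loop Nash equilibria in time-varying linear-quadratic network flow games: two relays are tractable, three are PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the linear-quadratic network flow game in which users share battery-powered relays and value the batteries differently. The coefficients are rational, written in binary, and may vary with time. For two relays and any number of users, an exact generalized open-loop Nash equilibrium can be computed in polynomial time, without a potential or a monotone pseudogradient. In the same class, computing an exact *variational* equilibrium is PPAD-complete, already for two users. With three relays, computing any exact equilibrium is PPAD-complete. With one relay, both problems are polynomial.

## I. Introduction

Games with shared constraints have two standard solution concepts [3], [4]. In a generalized Nash equilibrium, each player has a separate multiplier for a shared constraint. In a variational equilibrium, these multipliers agree. Algorithms usually seek the second kind, since it solves a single variational inequality.

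Mohapatra and Reddy [1] characterize the generalized open-loop Nash equilibria (GOLNE) of constrained linear-quadratic (LQ) difference games by a linear complementarity problem (LCP). Their example, adapted from [2], has two users sending data through two battery-powered relays. They observe that the potential method of [2] stops applying when the users put different quadratic weights on the batteries, and they pass the LCP to a general solver. This note asks what that disagreement costs. *Is the flow game still tractable, and does the answer depend on which kind of equilibrium is sought?*

The framework of [1] has been extended to infinite horizons [5] and Stackelberg play [6]. Variational equilibria of LQ games with a monotone pseudogradient reduce to convex quadratic programming; see [7] and its references. Among related static models, splittable congestion games with player-specific affine costs are polynomial on parallel links [8] and PPAD-complete on general networks [9]. Polymatrix games on a path, whose structure resembles a time axis, are PPAD-hard with 400 actions per player [10]. To our knowledge, the complexity of the flow game has not been studied.

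#### Contributions

The following classification holds for every fixed number $N\ge2$ of users, and also when $N$ is part of the input.

| Relays | Some GOLNE | A variational GOLNE |
|---|---|---|
| 1 | polynomial time | polynomial time |
| 2 | **polynomial time** | **PPAD-complete** |
| 3 or more | PPAD-complete | PPAD-complete |

1. Theorem 1 gives the algorithms. They handle all the constraints of the example in [1].
2. Theorem 2 gives the lower bounds. These concern exact equilibria and use time-varying coefficients with polynomially many bits.

#### Novelty and Differences with Previous Literature

The algorithm applies to a class whose variational equilibria are hard to find. Under a common congestion price, making one relay more attractive can displace a user onto the other relay. Our reduction computes with this effect. Our algorithm removes it by freezing each user's share of a relay at the point where the relay fills up. In contrast with [9] and [10], the hard instances have two players and a fixed network.

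Several tools are borrowed. Describing generalized equilibria by divisions of a shared resource appears in [11]. Nested bisection under one monotonicity condition is analyzed in [12]. The reduction starts from the problem of [13] and uses the sampling technique of [14], as do [15] and [10]. Storing a tape in two real coordinates comes from [16], and undoing a computation from [17].

Section II defines the game. Section III gives the equilibrium conditions, the algorithm and the lower bounds. Section IV contains an example, and Section V concludes.

#### Notation

We write $u^+=\max\{u,0\}$ and $\operatorname{sat}(u)=\min\{u^+,1\}$. Vector inequalities and minima are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Complementarity is denoted by $\perp$, and $[\cdot]_i$ is the block of user $i$. The symbol poly stands for a polynomial in the input length.

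## II. Network flow game with coupled constraints

There are $N$ users, $M$ relays and stages $k=0,\dots,K-1$. User $i$ sends flow $v_k^{il}$ through relay $l$. The *load* $L_k^l=\sum_i v_k^{il}$ drains the battery according to
$$x_{k+1}^l=x_k^l-\delta_k^lL_k^l .$$
The transmission, destination and relay constraints are
$$0\le v_k^{il}\le w_k^{il}/t_k^{il},\qquad \sum_l v_k^{il}\le e_k^i,\qquad L_k^l\le c_k^l. \tag{1}$$
The battery constraints are $x_{k+1}^l\ge0$, with charge measured from its minimum level. User $i$ minimizes
$$J^i=-\sum_{k=0}^{K-1}\sum_l\Big(w_k^{il}v_k^{il}-\tfrac12t_k^{il}(v_k^{il})^2\Big)-\sum_{k=1}^{K}\sum_l\Big(d_k^{il}x_k^l-\tfrac12s_k^{il}(x_k^l)^2\Big).$$
Discount factors are absorbed in the coefficients. The following assumption is in force throughout.

**Assumption 1.** The data are rational and listed stage by stage in binary. They satisfy $\delta,w,t>0$ and $s,c,e,x_0\ge0$.

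After eliminating the state, the feasible profiles form a polytope $\Omega=\{v:Ev\le b\}$ containing $0$. The pseudogradient $\phi(v)=(\nabla_{v^i}J^i)_i$ has the form $Gv+g$. The data $x_0$ and $c$ enter only $b$ and $g$, and do so affinely.

**Definition 1.** A profile $v\in\Omega$ is a *GOLNE* if no user can lower its cost by a unilateral deviation within $\Omega$. It is *variational* if $\phi(v)^\top(\hat v-v)\ge0$ for all $\hat v\in\Omega$.

A variational profile exists and is a GOLNE [3].

**Remark 1.** After shifting controls and states, this is a game of the form studied in [1], with identity state matrices and diagonal $Q_k^i\succeq0$, $R_k^{ii}\succ0$. The matrices $Y_k^i$ of [1] are then positive definite, and its matrices $\Lambda_k$ are diagonal with entries at least one. Hence even the hard instances below satisfy both Riccati assumptions of [1].

## III. Generalized Open-loop Nash Equilibrium

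### A. Necessary and sufficient conditions

Each user solves a convex problem with affine constraints. Therefore $v$ is a GOLNE if and only if there are multipliers $\mu^i$ with
$$0\le\mu^i\perp b-Ev\ge0,\qquad [Gv+g+E^\top\mu^i]_i=0\qquad\text{for all }i. \tag{2}$$
It is variational if and only if the $\mu^i$ can be chosen equal.

Given *gains* $a_k^{il}$, the *stage game* is the static game in which user $i$ maximizes $\sum_l\big(a_k^{il}v_k^{il}-\frac12t_k^{il}(v_k^{il})^2\big)$ subject to (1).

**Lemma 1.** *A feasible profile is a GOLNE if and only if there are $\nu^{il}$ with $0\le\nu^{il}\perp x_K^l\ge0$ such that every $v_k$ is an equilibrium of the stage game with gains*
$$a_k^{il}=w_k^{il}-\delta_k^l\pi_{k+1}^{il},\qquad \pi_k^{il}=\nu^{il}+\sum_{j=k}^K\big(d_j^{il}-s_j^{il}x_j^l\big). \tag{3}$$
*It is variational if and only if this holds with $\nu^{il}$ independent of $i$ and with each $v_k$ maximizing the sum of the stage payoffs.*

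*Proof.* Loads are nonnegative, so the battery constraints reduce to $x_K\ge0$. Let $\nu^{il}$ be their multipliers. The remaining conditions in (2) split by stage into the KKT conditions of the stated problems. ∎

**Lemma 2.** *There is a polynomial $p$ in the input length with the following property. Suppose a given rational profile $v'$ satisfies (2), for some multipliers, with $(b,g)$ changed by at most $2^{-p}$. Then an exact GOLNE can be computed in polynomial time. If those multipliers are equal, a variational one can be computed.*

*Proof.* Let $I$ be the set of perturbed constraints active at $v'$. In the unperturbed system (2), replace complementarity by the requirements that the constraints in $I$ are tight and the multipliers vanish outside $I$. In the variational case, also require equal multipliers. This gives a linear system of size poly, uniformly in $I$.

The least possible maximum violation of this system is the value of a linear program. It is therefore zero or at least $2^{-\mathrm{poly}}$. The profile $v'$ and its multipliers violate the system by at most $2^{-p}$. For large $p$ the system is thus feasible, and linear programming solves it. ∎

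**Corollary 1.** *Computing a variational GOLNE, and hence computing a GOLNE, is in PPAD.*

*Proof.* The map $T(v)=\operatorname{proj}_\Omega(v-\phi(v))$ sends the box $0\le v\le w/t$ into itself. It is $2^{\mathrm{poly}}$-Lipschitz and computable in polynomial time [18]. For such maps, finding $v$ with $\|T(v)-v\|\le\eta$, with $\eta$ in binary, is in PPAD [19]. The point $v'=T(v)$ is variational for the data $\big(b,\ g+(G-\mathbf I)(v-v')\big)$. Apply Lemma 2. ∎

### B. Computation with two relays

#### 1) Related static game with coupled constraints

Let $M=2$ and $\{l,m\}=\{1,2\}$, and omit the stage index. Define
$$\alpha^{il}=\min\Big\{\frac{a^{il}}{t^{il}},\frac{w^{il}}{t^{il}},e^i\Big\}^+,\qquad
D^{il}=\min\Big\{\alpha^{il},\ \max\Big\{e^i-\alpha^{im},\ \frac{a^{il}-a^{im}+t^{im}e^i}{t^{il}+t^{im}}\Big\}\Big\}. \tag{4}$$
Here $\alpha^{il}$ is the best flow of user $i$ on relay $l$ alone, and the *demand* $(D^{i1},D^{i2})$ is its best pair of flows, both ignoring relay capacities.

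To verify the formula, note that $D=\alpha$ when $\alpha^{i1}+\alpha^{i2}\le e^i$. Otherwise the destination constraint is tight at the optimum, and (4) maximizes a concave quadratic over $v^{il}\in[e^i-\alpha^{im},\alpha^{il}]$.

By (4), $D^{il}$ is nondecreasing in $a^{il}$ and nonincreasing in $a^{im}$. Write $D^l=(D^{il})_i$.

**Lemma 3.** *For $l=1,2$, let $y^l\in\mathbb R^N$ satisfy $0\le y^l\le D^l$ and $\mathbf 1^\top y^l=\min\{c^l,\mathbf 1^\top D^l\}$. Then a stage equilibrium with loads*
$$L^m=\min\Big\{c^m,\ \sum_i\min\{\alpha^{im},\,e^i-y^{il}\}\Big\},\qquad m=1,2, \tag{5}$$
*exists and, for rational data, can be computed in polynomial time.*

*Proof.* Put $\beta^{im}=\min\{\alpha^{im},e^i-y^{il}\}$. This is the best flow on relay $m$ when $y^{il}$ is sent on relay $l$. Since $y^{il}\le D^{il}$, we have $\beta^{im}\ge D^{im}$.

If neither total demand exceeds capacity, then $y=\beta=D$, and $v=D$ works. Otherwise choose $l$ with $\mathbf 1^\top D^l>c^l$. Then (5) gives $L^l=c^l$. Set $v^{il}=y^{il}$, which fills relay $l$.

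If $\sum_i\beta^{im}\le c^m$, set $v^{im}=\beta^{im}$. The payoff of user $i$, optimized over its flow on $m$, is concave in its flow on $l$ and peaks at $D^{il}\ge y^{il}$. Since the user cannot exceed $y^{il}$, it has no profitable deviation.

If $\sum_i\beta^{im}>c^m$, scale the $\beta^{im}$ down to total $c^m$ and use them as flows. Both relays are now full, so a user can only reduce its flows. This does not help, because $v\le\alpha$. ∎

#### 2) Backward recursion with frozen quotas

Choose an integer $R\ge1$ of polynomial length that bounds all the numbers $x_0^l$ and $w_k^{il}/\delta_k^l+\sum_j|d_j^{il}|$. For $z=(z_1,z_2)=(\tau,\zeta)\in[-R,R]^2$, put
$$x_K^l=z_l^+,\qquad \nu^{il}=(-z_l)^+ .$$
Fix $\zeta$. We construct $x_{K-1},\dots,x_0$ as continuous functions of $\tau$, maintaining the property
$$x_k^1\text{ is nondecreasing and }x_k^2\text{ is nonincreasing in }\tau. \tag{6}$$

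Suppose (6) holds for $k+1,\dots,K$. By (3), the stage-$k$ gains are nondecreasing on relay 1 and nonincreasing on relay 2. By (4), the same holds for $\alpha$ and $D$.

For $r\in\mathbb R$, let $\bar r$ be its projection onto $[-R,R]$, and extend the demands to the paths
$$\hat D^1(r)=\big(D^1(\bar r)+(r-\bar r)\mathbf 1\big)^+,\qquad \hat D^2(r)=\big(D^2(-\bar r)+(r-\bar r)\mathbf 1\big)^+ .$$
Both are continuous and nondecreasing. The sum $\mathbf 1^\top\hat D^l(r)$ equals $c_k^l$ at some $r$ with $|r|\le R+c_k^l+\max_ie_k^i$. Define the *quota* $q^l=\hat D^l(r)$ at such a point. By monotonicity it does not depend on the choice of $r$. It may depend on $\zeta$, but not on $\tau$. Set
$$y^l(\tau)=\min\{D^l(\tau),q^l\}.$$

The vectors $D^l(\tau)$ and $q^l$ lie on one monotone path, so they are comparable. Hence $y$ satisfies the hypothesis of Lemma 3. Define the loads by (5), and put $x_k^l=x_{k+1}^l+\delta_k^lL_k^l$.

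Since $y^1$ is nondecreasing and $y^2$ is nonincreasing, (5) shows that $L_k^1$ is nondecreasing and $L_k^2$ is nonincreasing. This proves (6) at stage $k$.

Let $F(z;c)$ be the initial state produced by this recursion minus the prescribed $x_0$.

**Lemma 4.** *The following hold.*

1. *$F_1$ is nondecreasing in $\tau$. Also, $F_l\le0$ if $z_l=-R$, and $F_l\ge0$ if $z_l=R$.*
2. *$F$ is Lipschitz in $(z,c)$, with a computable constant $\Lambda\le2^{\mathrm{poly}}$.*
3. *Given rational $z$ and $\eta>0$, one can compute in polynomial time capacities $c'\ge0$ with $\|c'-c\|\le\eta$, the vector $F(z;c')$, and a GOLNE for capacities $c'$ and initial state $x_0+F(z;c')$.*

*Proof.* 1. Monotonicity is (6). If $z_l=R$, the computed initial charge is at least $R\ge x_0^l$. If $z_l=-R$, backward induction shows that all gains on relay $l$ are nonpositive, all its loads vanish, and its charge stays zero. Then $F_l=-x_0^l$.

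2. Suppose two nondecreasing paths differ by at most $\Delta$ in each component, and their target sums also differ by at most $\Delta$. Let their quotas $q,q'$ be reached at $r,r'$, and by symmetry assume $r\le r'$. Then $q\le q'+\Delta\mathbf 1$. Comparing the sums gives $q\ge q'-N\Delta\mathbf 1$. Thus $\|q-q'\|\le N\Delta$.

Now vary $(\zeta,c)$, and measure all changes uniformly in $\tau$. By this estimate and (3)–(5), each stage enlarges the change by a factor of at most $2^{\mathrm{poly}}$. When only $\tau$ varies, the quotas are fixed and the same bound holds. Multiplying over the $K$ stages gives $\Lambda$.

3. Proceed backward. Once the later quotas are fixed, $\hat D^l(r)$ can be evaluated exactly by running the recursion. Bisection finds a rational $r$ of polynomial length at which its sum is within $\eta$ of $c_k^l$. Declare that sum to be $c_k'^{\,l}$. The quota is then exact for $c'$.

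Every number needed is obtained from $z$ and the bisection points by $O(K)$ runs of the recursion. These use only addition, minimum, maximum and multiplication by constants of polynomial length. All numbers therefore have polynomial length. Lemma 3 supplies the flows, and Lemma 1 shows that they form a GOLNE. ∎

#### 3) Main result

**Theorem 1.** *Let Assumption 1 hold, with $N$ part of the input. For $M=2$, an exact GOLNE can be computed in polynomial time. For $M=1$, an exact variational GOLNE can be computed in polynomial time.*

*Proof.* Let $M=2$. By Lemma 4, $F(z)=F(z;c)$ can be evaluated to any accuracy in time polynomial in the number of digits.

Such evaluations suffice for bisection on a Lipschitz function that changes sign. At each midpoint, either the sign is certified, or the value is certified to be small and we stop.

Fix $\eta>0$. The function $F_1(\tau,\zeta)+\eta\tau/R$ changes sign in $\tau$ and increases at rate at least $\eta/R$. Its unique zero $\tau(\zeta)$ is therefore $(\Lambda R/\eta)$-Lipschitz, and bisection approximates it to any accuracy.

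The function $\zeta\mapsto F_2(\tau(\zeta),\zeta)$ is $\Lambda(1+\Lambda R/\eta)$-Lipschitz and also changes sign. A second bisection yields a rational $z$ with $\|F(z)\|\le2\eta$, in time polynomial in the input length and $\log(1/\eta)$.

Lemma 4 now gives an exact GOLNE for data within $(2+\Lambda)\eta$ of $(x_0,c)$. Take $\eta=2^{-\mathrm{poly}}$ small enough and apply Lemma 2.

For $M=1$, every stage equilibrium has load $\min\{c,\sum_i\alpha^i\}$. Use this load in the recursion and bisect on the scalar $z$. At each stage, take the maximizer of the sum of the stage payoffs, which is a stage equilibrium. By Lemma 1, the result is variational for a nearby initial state. Apply Lemma 2. ∎

### C. PPAD-hardness

#### 1) Related fixed-point problem

Consider the following rule for coloring $p\in\mathbb Z^2$:
$$\text{color }1\text{ if }p_1\le0;\qquad\text{color }2\text{ if }p_1>0,\ p_2\le0;\qquad\text{color }0\text{ otherwise.} \tag{7}$$
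In the problem 2D-Brouwer, a Boolean circuit colors $\{0,\dots,n-1\}^2$, where $n\ge2$ is a power of two, and obeys (7) on the boundary. The task is to find a unit square whose corners show all three colors. This problem is PPAD-complete [13].

A *planar program* acts on $y,A\in\mathbb R^2$, starting from $y=A=z$. Its instructions have rational coefficients, with $l\ne m$ and $\lambda>0$:

- (a) $y_l\leftarrow y_l+\gamma y_m+\omega$;
- (b) $y_l\leftarrow y_l+\gamma\operatorname{sat}(\lambda y_m+\omega)$;
- (c) $A_l\leftarrow A_l+\gamma\operatorname{sat}(\lambda y_l+\omega)$, with $\gamma>0$.

**Lemma 5.** *From a 2D-Brouwer instance one can construct in polynomial time a planar program with two properties.*

1. *For each $l$, the coefficients $\gamma$ of the additions to $A_l$ sum to $n+26$.*
2. *If $\|z\|\le Z:=2n+52$ and the final values satisfy $|A_l-n-13|<\frac12$ for $l=1,2$, then $\lfloor z\rfloor+\{0,1\}^2$ solves the instance.*

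The proof is in the Appendix.

The game will execute a different kind of program. A *register program* has registers $A_l,B_l$ for $1\le l\le M$. It starts from $A=z\in\mathbb R^M$, $B_1=z_1$, $B_2=z_2$ and, if $M=3$, $B_3=0$. A step adds $\gamma\operatorname{sat}(\lambda X+\omega)$, with $\gamma,\lambda>0$, to one register $A_l$ or $B_l$. With $m\ne l$, the permitted arguments are
$$\text{(G1) } X=B_l,\qquad \text{(G2) } X=B_l-B_m,\qquad \text{(G3) } X=B_m\ \text{ (only if }M=2).$$

**Lemma 6.** *For $M\in\{2,3\}$, a planar program can be translated in polynomial time into a register program giving the same $A_1,A_2$ whenever $\|z\|\le Z$. The additions to $A_1,A_2$ keep their coefficients $\gamma$, and nothing is added to $A_3$.*

*Proof.* Put $Y=(B_1,B_2)$ if $M=2$, and $Y=(B_1-B_3,B_2-B_3)$ if $M=3$. We maintain $Y=\kappa y+Y^0$ for known constants $\kappa>0$ and $Y^0$. Translations and positive uniform scalings of $y$ only change these constants.

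All values are bounded. Choosing $\lambda$ small therefore keeps sat in its affine range, so a step can add any positive multiple of $X$, up to a known constant.

For both values of $M$, the argument $Y_l$ is permitted when writing to $A_l$ or $B_l$. This gives (c), and also
$$y_l\leftarrow y_l+\gamma\operatorname{sat}(\lambda y_l+\omega),\qquad\gamma,\lambda>0. \tag{8}$$
The affine case of (8), together with uniform scaling, gives every positive diagonal map.

Next, (G2) gives $y_l\leftarrow2y_l-y_m$. For $M=2$, (G3) gives $y_l\leftarrow y_l+y_m$. For $M=3$, adding $B_3-B_m$ to $B_3$ gives $(y_l,y_m)\leftarrow(y_l+y_m,2y_m)$. Composing these maps with positive diagonal maps gives (a) for both signs of $\gamma$.

For (b), let $f(u)=u+\lambda^{-1}\operatorname{sat}(\lambda u+\omega)$. This map is an instance of (8), with slope 2 on one interval and slope 1 elsewhere. Two further instances of (8) double the slope on the two remaining parts of the bounded range. The composite is affine with slope 2, so these two steps implement $f^{-1}$ up to an affine correction. Instruction (b) is then the sequence
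$$y_m\leftarrow f(y_m),\quad y_l\leftarrow y_l+\gamma\lambda y_m,\quad y_m\leftarrow f^{-1}(y_m),\quad y_l\leftarrow y_l-\gamma\lambda y_m .$$

The planar program keeps $\|y\|$ below a computable $\rho\le2^{\mathrm{poly}}$. Each instruction takes $O(1)$ steps, whose coefficients in the $y$ coordinates depend only on that instruction and $\rho$. Hence the lengths of $\kappa$ and $Y^0$ stay polynomial. ∎

#### 2) Main result

**Theorem 2.** *Under Assumption 1, the following problems are PPAD-complete for every fixed $N\ge2$:*

1. *computing an exact variational GOLNE, for every fixed $M\ge2$;*
2. *computing an exact GOLNE, for every fixed $M\ge3$.*

*For $N=2$ and $M=3$, the second statement holds even if no feasible profile makes a shared constraint active.*

*Proof.* Membership is Corollary 1. Additional users and relays can be given zero capacity, so let $N=2$ and $M\in\{2,3\}$. Take the register program supplied by Lemmas 5 and 6, with steps $j=1,\dots,S$ and coefficients $\gamma_j,\lambda_j,\omega_j$. The prices $\pi$ will execute it backward in time. Put $W=(Z+2)(1+\sum_j\gamma_j)$. The constants $\varepsilon\le\frac18$ and $\Pi\ge2$ are fixed below.

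*Dynamics.* Let $K=S+M$, and call stage $K-j$ *round* $j$. In round $j$, all depletion factors equal $\delta=\varepsilon^{-j}$. Destination capacities are 1. Relay capacities are 1 if $M=2$, and 3 if $M=3$. Set
$$H=1+2\sum_{j=1}^K\varepsilon^{-j},\qquad x_0^l=H+\tfrac12\varepsilon^{-(S+l)} .$$
Loads never exceed 2, so the batteries never empty and $\nu=0$. For $M=3$, the relay constraints are never active either.

Define $\xi_j=\varepsilon^j(x_{K-j}-H\mathbf 1)$ and $z=\xi_0$. Then
$$\xi_j=\varepsilon\xi_{j-1}+L_{K-j}. \tag{9}$$

*Registers.* Assign $A_l$ to user 1 and $B_l$ to user 2. Let $\gamma_0^{il}=1$, except that $\gamma_0^{23}=0$. For $j\ge1$, let $\gamma_j^{il}=\gamma_j$ if step $j$ writes to register $l$ of user $i$, and let it be zero otherwise. Choose
$$s_{K-j}^{1l}=\varepsilon^{j+1}\gamma_j^{1l},\qquad s_{K-j}^{2l}=\varepsilon^{j}\gamma_j^{2l},\qquad d_k^{il}=\Pi+s_k^{il}x_0^l .$$
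Since $x_k\le x_0$, all prices are at least $\Pi$. By (3),
$$\pi_{K-j}^{1l}=P_j^{1l}-\varepsilon\tilde A_l,\qquad \pi_{K-j}^{2l}=P_j^{2l}-\tilde B_l,$$
where the $P_j^{il}\ge\Pi$ are known constants and
$$\tilde A_l=\sum_{r\le j}\gamma_r^{1l}\xi_r^l,\qquad \tilde B_l=\sum_{r\le j}\gamma_r^{2l}\xi_r^l \tag{10}$$
are the game's registers after round $j$.

*Gates.* In round $j$, each path $(i,l)$ is closed or open.

A closed path has $w=t=\delta$. Its gain is negative, so it carries no flow in equilibrium.

An open path has $w=\delta(P_{j-1}^{il}+o^{il})$ and $t=\delta\theta$. After dividing the stage payoffs by $\delta$, its curvature is $\theta$, and its gain is $o^{1l}+\varepsilon\tilde A_l$ or $o^{2l}+\tilde B_l$. We take $\Pi$ larger than every $|o^{il}|+\theta$. Then $w/t\ge1$ on open paths, so their transmission upper bounds are redundant.

For a step that writes to $A_l$ or $B_l$, use the following data, where $U=\theta+W+1$.

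| Step | Open paths | $\theta$ | Offsets |
|---|---|---|---|
| G1 | $(2,l)$ | $1/\lambda$ | $o^{2l}=\omega\theta$ |
| G2 | $(2,l),(2,m)$ | $1/(2\lambda)$ | $o^{2m}=U,\ \ o^{2l}=U+(2\omega-1)\theta$ |
| G3 | $(1,l),(1,m),(2,m)$ | $1/(3\lambda)$ | $o^{1l}=o^{2m}=U,\ \ o^{1m}=2U+(1-3\omega)\theta$ |

In round $S+l$, open only $(1,l)$, with $\theta=\varepsilon$ and $o^{1l}=\varepsilon(\frac12-n-13)$.

Now take a variational GOLNE if $M=2$, or any GOLNE if $M=3$. Every stage profile maximizes the sum of the stage payoffs. For $M=2$ this is Lemma 1. For $M=3$ it holds because the relay constraints are redundant.

*The terminal state is bounded.* All equilibrium loads lie in $[0,1]$: for $M=2$ by capacity, and for $M=3$ because only one user has open paths in each round. Hence (9) gives
$$0\le\xi_j^l-\varepsilon^jz_l\le2 .$$
Relay $l$ is unused after round $S+l$, so the choice of $x_0$ forces $\xi_{S+l}^l=\frac12$. In terms of the final value of $\tilde A_l$, this reads
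$$\varepsilon\xi_{S+l-1}^l+\operatorname{sat}\big(\tilde A_l-n-13+\tfrac12\big)=\tfrac12. \tag{11}$$

By (10) and Lemma 5, $\tilde A_l$ equals $z_l$ times a constant at least 1, plus a number in $[0,Z]$. If $z_l\ge Z$, the left side of (11) is at least 1. If $z_l\le-Z$, it is at most $2\varepsilon<\frac12$. Thus $\|z\|<Z$. Consequently $\|\xi_j\|\le Z+2$, and all registers are bounded in absolute value by $W$.

*The gates are correct.* Every path with offset $U$ now has gain greater than $\theta$. Raising its flow is therefore profitable whenever it is feasible.

In G1, we directly obtain $L^l=\operatorname{sat}(\lambda\tilde B_l+\omega)$.

In G2, the destination constraint is tight. Optimizing the split gives $L^l=\operatorname{sat}(\lambda(\tilde B_l-\tilde B_m)+\omega)$.

In G3, relay $m$ is full, since otherwise $v^{2m}$ could be raised. The destination constraint of user 1 is tight, since otherwise $v^{1l}$ could be raised. Hence $L^l=v^{1l}=v^{2m}=1-v^{1m}$. Maximizing the sum of the payoffs over this one variable gives
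$$L^l=\operatorname{sat}\big(\lambda\tilde B_m+\omega+\varepsilon\lambda(\tilde A_l-\tilde A_m)\big).$$

*The error is small.* Let $\Delta_j$ be the distance between the game's registers and those of the register program on input $z$, after $j$ steps. By (9), (10) and the gate formulas,
$$\Delta_0=0,\qquad \Delta_j\le(1+2\gamma_j\lambda_j)\Delta_{j-1}+\varepsilon\gamma_j(2\lambda_jW+Z+2).$$
Thus $\Delta_S\le C\varepsilon$ for a computable integer $C$ that is independent of $\varepsilon$ and satisfies $Z+2\le C\le2^{\mathrm{poly}}$. Choose $\varepsilon=1/(8C)$, and then choose $\Pi$. All game data have polynomial length.

Equation (11) gives $|\tilde A_l-n-13|\le\frac18$, and hence $|A_l-n-13|\le\frac14$. By Lemma 5, the integer parts of $x_K^1-H$ and $x_K^2-H$ solve the 2D-Brouwer instance. ∎

**Remark 2.** Multiplying a user's cost by a positive constant preserves the class of games. Theorem 2(1) therefore also holds for Rosen's normalized equilibria [3] with any prescribed positive rational weights.

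## IV. Numerical Illustration

A one-stage example shows the displacement effect. Let $N=M=2$, $K=1$ and $x_0=(4,2)$, and let all $\delta,t,c,e$ equal 1. Take $w^{11}=2$ and all other $w$ equal to 1. Take $d^{21}=2$ and $s^{21}=d^{22}=1$, with all other $d,s$ zero.

For $\zeta>0$ and $1\le\tau\le4$, the gains are
$$(a^{11},a^{12},a^{21},a^{22})=(2,\,1,\,\tau-1,\,0).$$
The sum of the stage payoffs is maximized by
$$v^{21}=v^{12}=1-v^{11}=(\tau-1)/3,\qquad v^{22}=0 .$$
The load on relay 2 thus *increases* as relay 1 becomes more attractive. The variational selection violates (6).

The demand for relay 1 equals its capacity at $\tau=1$, so its quota is $(1,0)$. Formula (5) then gives the loads $(1,0)$ on the whole interval. The root $z=(3,2)$ of $F$ yields the GOLNE $(v^{11},v^{12},v^{21},v^{22})=(1,0,0,0)$. A variational GOLNE of the same game is $(\frac13,\frac23,\frac23,0)$.

## V. Conclusions

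With two relays, a GOLNE of the network flow game can be found in polynomial time for any number of users and any concave quadratic battery valuations. With time-varying data, requiring common multipliers or adding a third relay makes the problem PPAD-complete. The reductions use coefficients of exponentially different sizes. We have not determined the complexity of these hard cases for polynomially bounded integer data, or for stationary data with discounting.

## Appendix

#### Proof of Lemma 5

Extend the coloring to $\mathbb Z^2$ by (7). A unit square not contained in the grid is colored entirely by (7). The only trichromatic square of that rule is $\{0,1\}^2$, so the extension creates no new solutions.

For $j=0,\dots,12$, define the sample $p^j=\lfloor z+\frac j{13}\mathbf 1\rfloor$. It is a corner of $\lfloor z\rfloor+\{0,1\}^2$. Call $j$ *good* if neither coordinate of $z+\frac j{13}\mathbf 1$ has fractional part in $(\frac{12}{13},1)$. At most two indices are not good.

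*Evaluating a predicate.* Fix $j$, $l$ and a predicate $\psi$ given by a Boolean circuit. We construct a block that restores $y=z$ and adds to $A_l$ a number in $[0,1]$, equal to $\psi(p^j)$ when $j$ is good.

First translate $y$ by $(Z+\frac j{13})\mathbf 1$. View the nonnegative integers $u_1=\lfloor y_1\rfloor$ and $u_2=\lfloor y_2\rfloor$ as stacks of bits with known heights $h_1,h_2$, most significant bit on top. If $j$ is good, then for every integer $T$,
$$[u_1\ge T]=\operatorname{sat}\big(13(y_1-T)+1\big),$$
and likewise for $u_2$. Adding integers to the coordinates preserves these identities. Any function of the top three or fewer bits of a stack is an affine combination of at most seven such indicators.

Let $f:\{0,1\}^r\to\{0,1\}^{r'}$ be injective, with $r,r'\le3$, and identify bit strings with integers. Let $\sigma$ be the top $r$ bits of stack 1. Instructions (a) and (b) can do the following.

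1. Add $2^{h_2}f(\sigma)$ to $y_2$.
2. Recover $\sigma$ from the new top $r'$ bits of stack 2, and subtract $2^{h_1-r}\sigma$ from $y_1$.

This pops $\sigma$ and pushes $f(\sigma)$. The same works with the stacks exchanged.

Regard the two stacks as one tape, cut at the head. These moves can shift the head, swap adjacent bits, copy a bit, and append the NAND of two adjacent bits. Polynomially many moves therefore leave $\psi(p^j)$ on top of stack $l$. One instruction (c), with $\gamma=1$, adds this bit to $A_l$.

Finally, undo all the instructions that acted on $y$. Each is a bijection of $\mathbb R^2$ with an inverse of the same type. Hence $y=z$ is restored even when $j$ is not good.

*The program.* For each $j$ and $l$, run this block for the two predicates "the color is 0" and "the color is not $l$". Then replace $y$ by $-y$. This takes two quarter turns, each a product of three instructions (a). Finally, add $n\operatorname{sat}(1-z_l/n)=n-\bar z_l$ to $A_l$, where $\bar z_l$ is the projection of $z_l$ onto $[0,n]$. Property 1 is immediate.

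Let $n_0,n_1,n_2$ count the good samples of each color, so that $n_0+n_1+n_2\ge11$. The final values satisfy
$$A_l-n-13=(z_l-\bar z_l)-(n_l-n_0)+\mathrm{err}_l,\qquad|\mathrm{err}_l|\le2 .$$
Under the hypothesis of property 2,
$$\big|(z_l-\bar z_l)-(n_l-n_0)\big|<\tfrac52,\qquad l=1,2. \tag{12}$$

If $n_l-n_0\ge3$, then (12) gives $z_l>n$. By (7), no sample then has color $l$, a contradiction. Hence $n_1,n_2\le n_0+2$, and so $n_0\ge3$.

A point of color 0 has both coordinates at least 1. Thus $z_l>0$ and $z_l-\bar z_l\ge0$ for both $l$. Now (12) gives $n_l\ge n_0-2\ge1$, so all three colors occur. ∎
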